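# The Normal Form of an Optimal Solution and the Dimension Formula by a Single Induction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kantor showed that an optimal basic solution of a linear programming problem can be pivoted into a normal form, from which the primal and dual optimal sets and their dimensions can be read off. His proof solves a sequence of auxiliary problems by phase 1 of the simplex method. We give a self-contained proof by one induction on the number of variables. Once the other variables have been put in normal form, the last one is tried as a row and as a column. If both trials failed, two orthogonal vectors would have a positive inner product.

## 1. INTRODUCTION

Suppose that one optimal simplex tableau of a linear programming problem (LPP) is known. What are the other optimal solutions, and what is the dimension of the set they form? Kantor [8, Theorems 1–3] answered both questions. Pivots that change neither the basic solution nor the objective row bring the degenerate part of the tableau to a *normal form* with parameters $p,q,r,s$. This form describes all optimal solutions, and the primal and dual optimal sets have dimensions $p+s$ and $q+r$.

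The substance of the theorem is that the normal form exists. Kantor's *N-algorithm* builds it one block at a time, with a run of phase 1 for each block. His proof therefore rests on the theory of the simplex method, including its termination under degeneracy. Tableaux of the same type were obtained earlier by Balinski and Tucker [2], and were studied by Zhang [12] and by Tijssen and Sierksma [10]. To my knowledge, these constructions also solve auxiliary linear programs or start from a strictly complementary pair. One could replace phase 1 by the short method of Avis and Kaluzny [1], but there would still be two levels: a feasibility algorithm with a proof that it does not cycle, and an outer loop that calls it.

The proof below needs neither level. It uses no auxiliary problem, ratio test, anticycling rule, or theorem of the alternative. We write the normal form with two lexicographically positive blocks, so that a single sign decides whether one more row or column fits into it (Lemma 2). Existence then follows in a few lines (Lemma 3).

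The tools are old. Lexicographic positivity is used as in [4]. Removing a variable in two ways and comparing the results by orthogonality is familiar from the painting lemma [9, 3] and from inductive treatments of duality and criss-cross methods [5, 6]. Related lexicographic sign conditions, and constructions by deletion and contraction, occur in the work of Gioan and Las Vergnas on fully optimal bases; see [7]. The contribution here is to apply this kind of induction directly to the whole normal form.

Section 2 treats homogeneous systems and also recovers the assertions about the N-algorithm. Sections 3 and 4 pass to an LPP and its dual. These two short deductions follow [8] and are included so that the proof is complete.

## 2. HOMOGENEOUS SYSTEMS IN NONNEGATIVE VARIABLES

Let $A$ be a real $k\times l$ matrix, and let $W$ be the solution set of

$$x_B=Ax_N,\qquad x\geqslant 0. \tag{1}$$

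The basic variables $x_B$ label the rows, and the nonbasic variables $x_N$ label the columns. The row or column of a variable is called its *line*. Matrices with no rows or no columns are allowed.

A *pivot* on $a_{ij}\ne0$ solves equation $i$ for $x_j$ and substitutes the result into the other equations. It is reversible, and it acts on any submatrix containing $a_{ij}$ as it would on that submatrix alone. Moreover,

$$\text{a column with a zero in row } i,\ \text{or a row with a zero in column } j,\ \text{is unchanged.} \tag{2}$$

Pivots preserve the subspace $L$ defined by the equations in (1), and hence its orthogonal complement:

$$L=\{x: x_B=Ax_N\},\qquad L^\perp=\{y: y_N=-A^Ty_B\}.$$

The *dual system* is $y_N=-A^Ty_B$, $y\geqslant0$.

The first nonzero entry of a row is its *leading entry*. Call a matrix *lexicographically positive* if each of its rows has a leading entry and that entry is positive. Put $z=(\varepsilon,\varepsilon^2,\dots)^T$, with the length required by the context. For a nonzero row $u$ and all small $\varepsilon>0$, the number $uz$ has the sign of the leading entry of $u$.

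**DEFINITION 1.** The system (1) is in *normal form* if, with its rows and columns suitably ordered,

$$A=\begin{pmatrix}P&*\\0&-Q^T\end{pmatrix},\qquad P,\ Q\ \text{lexicographically positive}. \tag{3}$$

The dual system is then also in normal form, with $P$ and $Q$ interchanged.

**REMARK 1.** Up to the order of rows and columns, (3) is Kantor's normal form

$$\begin{pmatrix}
b_1&\cdots&*&*&*&\cdots&*\\
&\ddots&\vdots&\vdots&\vdots&&\vdots\\
&&b_p&*&*&\cdots&*\\
&&&O&*&\cdots&*\\
&&&&c_q&\cdots&*\\
&&&&&\ddots&\vdots\\
&&&&&&c_1
\end{pmatrix}. \tag{4}$$

Here the $b_i$ are strictly positive columns, the $c_j$ are strictly negative rows, $O$ is the $r\times s$ zero matrix with $r,s\geqslant0$, and blank blocks are zero.

To pass from (3) to (4), move the columns of $P$ that contain no leading entry to the right end of $P$, and sort the rows of $P$ by the positions of their leading entries. These entries now form $b_1,\dots,b_p$. Do the same for $Q$, and then reverse the order of the rows and of the columns of $-Q^T$. Conversely, reversing the order of the last $q+r$ rows of (4) gives (3). In both directions, **$P$ has $p+s$ columns and $Q$ has $q+r$ columns**.

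**LEMMA 1.** *Let $A$ be as in (3). Denote by $\xi=(\xi_1,\dots,\xi_d)^T$ the variables labelling the columns of $P$, and by $\eta$ the other nonbasic variables. The solutions of (1) are exactly those obtained by putting $\eta=0$ and choosing, for $t=d,d-1,\dots,1$ in turn, any*

$$\xi_t\geqslant\max\Big(\{0\}\cup\Big\{-\frac1{P_{it}}\sum_{j>t}P_{ij}\xi_j:\ P_{it}\text{ is the leading entry of row } i\Big\}\Big). \tag{5}$$

*Furthermore, $\dim W=d$.*

*Proof.* Take $\varepsilon$ so small that $Pz>0$ and $Qz>0$. A solution satisfies $Q^T\eta\leqslant0$, so $(Qz)^T\eta\leqslant0$. Since $\eta\geqslant0$, this forces $\eta=0$. The remaining conditions are $\xi\geqslant0$ and $P\xi\geqslant0$. Solving each of them for its leading variable gives (5). They all hold strictly at $\xi=z$, so they define a set of dimension $d$. ∎

**LEMMA 2.** *Suppose that deleting the line of $x_e$ leaves a matrix in normal form, but that $A$ is not in normal form. Then this line is nonzero, and:*

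(I) *if it is a row, some $x\in L$ has $x_e$ as its only negative coordinate;*

(II) *if it is a column, some $y\in L^\perp$ has $y_e$ as its only negative coordinate.*

*Proof.* Write the smaller matrix as in (3). In case (I), let $u$ be the part of the row of $x_e$ lying in the columns of $P$.

If $u$ had a positive leading entry, we could put the row among those of $P$. If $u$ were zero or empty, we could put the row at the bottom; this appends a last column to $Q$ and keeps $Q$ lexicographically positive. Either way $A$ would be in normal form.

Hence $u$ has a negative leading entry. Take $\xi=z$ and $\eta=0$, with $\varepsilon$ small. Then $x_e=uz<0$, while the other basic variables are the entries of $Pz>0$ and zeros.

Case (II) is case (I) for the dual system. ∎

**LEMMA 3.** *Every system (1) can be brought to normal form by pivots.*

*Proof.* We use induction on the number of variables. The system with no variables is in normal form. Otherwise let $x_e$ be the variable of largest index. By induction, pivots outside its line bring the rest of the matrix to normal form. Perform them on the whole matrix.

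If the result is not in normal form, the line of $x_e$ is nonzero by Lemma 2. Pivot on any nonzero entry of it. This turns the line of $x_e$ from a row into a column, or from a column into a row. Now bring the rest of the matrix to normal form once more.

If this attempt also failed, Lemma 2 would give both $x\in L$ and $y\in L^\perp$, each negative in coordinate $e$ and nonnegative elsewhere. But then

$$0=x^Ty\geqslant x_ey_e>0. \qquad ∎$$

Lemmas 1 and 3, with Remark 1, give the result for homogeneous systems.

**THEOREM 1.** *Every system (1) can be brought to the form (4) by pivots and reordering. For any such form, the solutions are those listed in Lemma 1, and*

$$\dim W=p+s.$$

In the ordering (4), condition (5) leaves $\xi_{p+1},\dots,\xi_{p+s}$ arbitrary nonnegative. It then bounds $\xi_p,\dots,\xi_1$ from below by means of the rows through $b_p,\dots,b_1$. This is the description in [8].

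**REMARK 2.** The proof of Lemma 3 is a recursive algorithm. It makes at most two recursive calls and one further pivot, so it uses at most $2^{k+l}-1$ pivots. No gain in running time is claimed.

The N-algorithm is not needed for the normal form or the dimension formulas. Since the results of [8] are stated for that algorithm, we show that its properties also follow.

While the current matrix is nonzero, the N-algorithm selects a variable $x_v$ with a nonzero column. It then passes to a tableau in which $x_v$ is nonbasic and either (a) the column of $x_v$ is nonnegative, or (b) some row is nonpositive and has a negative entry in that column. After reordering, the matrix is, respectively,

$$\begin{pmatrix}b&*\\0&A'\end{pmatrix}\ \text{ with } b>0,\qquad\text{or}\qquad\begin{pmatrix}A'&*\\0&c\end{pmatrix}\ \text{ with } c<0,$$

where $b$ is a nonempty column and $c$ is a nonempty row. The algorithm continues with $A'$.

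**COROLLARY 1.** *Each step of the N-algorithm is possible, for every choice of a nonzero column. Whether the steps are performed by phase 1 or by other pivots, the algorithm reaches the form (4) in $p+q\leqslant\min(k,l)$ steps. Each step reduces both the number of rows and the number of columns.*

*Proof.* Give $x_v$ the smallest index and apply the construction of Lemma 3, placing lines as in Lemma 2 and pivoting whenever that placement fails. Then $x_v$ is placed first, as a column of $P$ or of $Q$. It remains the first column there, since later columns are appended at the end. Its line in $A$ is therefore a nonnegative column or a nonpositive row. This line is nonzero, because pivots are reversible and preserve zero lines by (2). A column gives (a). For a row, one pivot on any of its negative entries gives (b).

By (2), pivots in $A'$ do not change the column through $b$ or the row through $c$. The blocks thus accumulate as in (4), and the final zero matrix is $O$. Each step contributes one $b_i$ or $c_j$ and removes at least one row and one column. ∎

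## 3. THE OPTIMAL SOLUTION SET OF AN LPP

Let an optimal tableau of an LPP be given:

$$\text{maximize } C=c_0+g^Tx_N\quad\text{subject to}\quad x_B=a+Mx_N,\quad x\geqslant0, \tag{6}$$

where $a\geqslant0$ and $g\leqslant0$. Its basic solution $x^*$ has $x^*_B=a$ and $x^*_N=0$. Let $V$ be the set of optimal solutions.

**DEFINITION 2.** The *zero system* of (6) is the system (1) whose matrix $A$ is the submatrix of $M$ in the rows with $a_i=0$ and the columns with $g_j=0$. The tableau is in *normal form* if its zero system is.

Let $W$ be the solution set of the zero system. Extend each $w\in W$ to a solution $\tilde w$ of $x_B=Mx_N$ by setting the remaining nonbasic variables to zero. A coordinate $\tilde w_i$ can be negative only if $i\in B$ and $a_i>0$. Hence, with $\min\varnothing=\infty$,

$$\lambda(w)=\min\{-a_i/\tilde w_i:\ \tilde w_i<0\}>0.$$

**LEMMA 4.** *We have $\dim V=\dim W$ and*

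$$V=\{x^*+\lambda\tilde w:\ w\in W,\ \lambda\in\mathbb R,\ 0\leqslant\lambda\leqslant\lambda(w)\}. \tag{7}$$

*Proof.* For $w\in W$ and $\lambda\geqslant0$, the vector $x^*+\lambda\tilde w$ satisfies the equations of (6) and has $C=c_0$. It is nonnegative exactly when $\lambda\leqslant\lambda(w)$.

Conversely, an optimal $x$ has $x_j=0$ whenever $g_j<0$. Its restriction $w$ to the variables of the zero system therefore lies in $W$, and $x=x^*+\tilde w$. This proves (7).

Since every $\lambda(w)$ is positive, $V-x^*$ spans the same space as the vectors $\tilde w$. The extension $w\mapsto\tilde w$ is linear and injective, so the dimensions agree. ∎

**THEOREM 2.** *Every optimal tableau (6) is brought to normal form by applying the procedure of Lemma 3, or the N-algorithm, to its zero system and performing the pivots on the whole tableau. The values of all variables and the coefficients of the objective function are preserved. The optimal set is given by (7) and Lemma 1, and for every normal form*

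$$\dim V=p+s.$$

*Proof.* Each pivot lies in a row with $a_i=0$ and a column with $g_j=0$. By (2), applied to the tableau bordered by its constants and objective row, it leaves $a$, $g$ and $c_0$ unchanged. The two exchanged variables both have value zero and objective coefficient zero. Thus the basic solution and the objective coefficients are preserved, and the zero system continues to occupy the same rows and columns. Now apply Theorem 1 and Lemma 4, together with Corollary 1 for the N-algorithm. ∎

In particular, the optimal solution is unique if and only if $p=s=0$. Taking $g=0$ gives the points and the dimension of a polyhedron presented by a feasible tableau.

## 4. THE PRIMAL AND DUAL DIMENSIONS

The dual of (6) is

$$\text{maximize } -c_0-a^Ty_B\quad\text{subject to}\quad y_N=-g-M^Ty_B,\quad y\geqslant0. \tag{8}$$

The pivots of Theorem 2 do not change this problem. Indeed, its objective is $-c_0-(x^*)^Ty$. With $g$ extended by zeros on $B$, its equations say that $y+g$ is orthogonal to $\{x:x_B=Mx_N\}$. All these data are preserved.

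**THEOREM 3.** *Let the optimal tableau (6) be in normal form with parameters $p,q,r,s$, and let $V_1$ and $V_2$ be the primal and dual optimal sets. Then*

$$\dim V_1=p+s,\qquad \dim V_2=q+r,\qquad \dim V_1+\dim V_2=p+q+r+s.$$

*Proof.* The tableau (8) is optimal, since $-g\geqslant0$ and $-a\leqslant0$. Its zero system has the matrix $-A^T$, which is of the form (3) with $P$ and $Q$ interchanged. By Lemmas 1 and 4, $\dim V_1$ and $\dim V_2$ are the numbers of columns of $P$ and $Q$. By Remark 1, these are $p+s$ and $q+r$. ∎

**REMARK 3.** In (3), the choice $\xi=z$, $\eta=0$ with small $\varepsilon$ gives a nonnegative $x\in L$ that is positive on the variables labelling the rows and columns of $P$. The same choice in the dual system gives a nonnegative $y\in L^\perp$ that is positive on those of $Q$. Hence $x+y>0$. This is Tucker's theorem [11], which is thus a consequence of the argument and has not been assumed in it.
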